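\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\cq}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cw}{\mathcal{W}}
\newcommand{\cj}{\mathcal{J}}
\newcommand{\cf}{\mathcal{F}}

\title{A Short Proof of the SPIR Capacity of Graph-Based Replicated Systems with Message-Specific Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit symmetric private information retrieval (SPIR) in the model of Meel and Ulukus. The servers are the $N\geq 3$ vertices of a connected simple graph, and the two ends of each edge hold one message and common randomness specific to it. An undesired message must stay hidden even from a user who knows the contents of the other edges. Meel and Ulukus found that the randomness must be at least as large as a message, and that the capacity is $\frac{1}{N}$ for path and regular graphs. We obtain both converse bounds from one lemma and one four-step entropy chain. The two servers that store the desired message answer with the two shares of a secret sharing scheme, so each must send at least one message length. The proof has no case distinction, and it shows that the capacity in this model is $\frac{1}{N}$ for every connected simple graph with $N\geq 3$.
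\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user fetch a message from non-colluding servers while hiding its index from each of them. Symmetric PIR (SPIR) \cite{gertner} also keeps the remaining messages hidden from the user, and for this the servers need common randomness. When every server holds the whole database, the capacities of both problems are known from the work of Sun and Jafar \cite{sj_pir,sj_spir}. PIR has also been studied when a graph dictates which servers hold which messages; see, e.g., \cite{raviv,sadeh,jia}.

Meel and Ulukus \cite{mu} brought SPIR to graph-based storage, with the common randomness placed on the edges alongside the messages. For connected simple graphs on $N\geq 3$ vertices, they gave a scheme of rate $\frac{1}{N}$ and a tight lower bound on the randomness. For path and regular graphs, they gave a matching upper bound on the rate. Their converse rests on four lemmas. It first bounds the total download from two adjacent servers, and from this derives the randomness bound. It then treats regular graphs, even paths and odd paths separately, the last through a neighborhood inequality adapted from \cite{sadeh}. The extended version \cite{mu_long} starts from the same pairwise bound and covers the same simple graphs. We know of no other proof.

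In this work, we bound the download from each server individually. Once the contents of all other edges are revealed, the answers from the two ends of the desired edge determine its message together, while either one alone is independent of it. Hence each of these answers, and the randomness masking it, is at least as large as the message. This removes the pairwise bound, the neighborhood inequality and the case analysis. It also extends the capacity result to all connected simple graphs with $N\geq 3$, and avoids an identity used in \cite{mu,mu_long} that some valid schemes violate (Remark~\ref{rem:identity}).

The ingredients are known. The scheme is that of \cite{mu}, built on \cite{raviv}. Our one lemma appears, in essence, as an intermediate step in the proof of \cite[Theorem~2]{mu}, and we prove it directly. The entropy chain is the classical bound on the size of a share \cite{kgh,capocelli}, in the spirit of Shannon's bound on the size of a key \cite{shannon}. Li and Sun use it in nearly the same form for conditional disclosure of secrets \cite[Lemma~1]{li_sun}. Bounds on individual downloads also arise in graph-based PIR as the number of messages grows \cite{jia}. Our contribution is to see that the share bound, applied to a single edge, gives the entire converse.

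\section{System Model}
We use the model of \cite{mu}. Let $G$ be a connected simple graph with vertex set $[N]$, $N\geq 3$, and with edges labeled by $[K]$. Thus, $K\geq 2$. Edge $k$ carries a message $W_k$ and its \emph{message-specific common randomness} $R_k$. The messages $\cw=\{W_1,\ldots,W_K\}$ are independent and uniform on $\mathbb{F}_q^L$, so $H(W_k)=L$ in $q$-ary units. The variables $\cR=\{R_1,\ldots,R_K\}$ are i.i.d.\ and independent of $\cw$.

For $\cj\subseteq[K]$, write $W_{\cj}=\{W_\ell:\ell\in\cj\}$, and let $W_{\overline{k}}=\cw\setminus\{W_k\}$. Define $R_{\cj}$ and $R_{\overline{k}}$ likewise. If $\cf_n$ is the set of edges at vertex $n$, then server $n$ stores $\cw_n=W_{\cf_n}$ and $\cR_n=R_{\cf_n}$.

The user holds private randomness $\cq$, independent of $(\cw,\cR)$. When $W_k$ is desired, server $n$ receives a query $Q_n^{[k]}$ and returns an answer $A_n^{[k]}$, where
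\begin{align}
H(Q_{1:N}^{[k]}\,|\,\cq)&=0,\label{eq:query}\\
H(A_n^{[k]}\,|\,Q_n^{[k]},\cw_n,\cR_n)&=0.\label{eq:answer}
\end{align}

An \emph{SPIR scheme} meets three conditions for every $k\in[K]$. The first is user privacy: for every server $n$,
\begin{align}
(Q_n^{[k]},A_n^{[k]},\cw_n,\cR_n)\sim(Q_n^{[1]},A_n^{[1]},\cw_n,\cR_n),\label{eq:user}
\end{align}
where $\sim$ denotes equality in distribution. The second is reliability:
\begin{align}
H(W_k\,|\,A_{1:N}^{[k]},\cq)=0.\label{eq:rel}
\end{align}
The third is database privacy: for every $\cj\subseteq[K]\setminus\{k\}$,
\begin{align}
I(W_{\cj};A_{1:N}^{[k]},Q_{1:N}^{[k]},\cR\setminus R_{\cj},\cw\setminus W_{\cj\cup\{k\}},\cq)=0.\label{eq:db}
\end{align}

The \emph{rate} and the \emph{randomness ratio} of a scheme are, respectively,
\begin{align}
\frac{L}{\sum_{n=1}^N H(A_n^{[k]})}\qquad\text{and}\qquad\rho=\frac{H(R_k)}{L}.
\end{align}
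Neither depends on $k$. The \emph{capacity} $\mathscr{C}(G)$ is the supremum of the rates of all SPIR schemes on $G$.

\section{Main Results}
In all three theorems, $G$ is any connected simple graph with $N\geq 3$ vertices, and SPIR schemes are defined by \eqref{eq:query}--\eqref{eq:db}. The numbering agrees with \cite{mu}. The first two theorems are stated there, and the capacity bound in the third is stated there for path and regular graphs.

\begin{theorem}\label{thm:ach}
There is an SPIR scheme on $G$ with rate $\frac{1}{N}$ and $\rho=1$.
\end{theorem}

\begin{theorem}\label{thm:rho}
Every SPIR scheme on $G$ has $\rho\geq 1$.
\end{theorem}

\begin{theorem}\label{thm:cap}
Every SPIR scheme on $G$ has $H(A_n^{[k]})\geq L$ for all $n\in[N]$ and $k\in[K]$. Consequently, $\mathscr{C}(G)\leq\frac{1}{N}$.
\end{theorem}

Together, the theorems give $\mathscr{C}(G)=\frac{1}{N}$. They also show that a single scheme minimizes the randomness and the download from every server at once. Theorem~\ref{thm:ach} is proved in Section~\ref{sec:ach}, and the other two in Section~\ref{sec:conv}.

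\begin{remark}
The pairwise bound in \cite{mu} says that two adjacent servers send at least $2L$ symbols in total. On a star, this alone would allow the center to send $2L$ symbols and the leaves nothing. Theorem~\ref{thm:cap} rules this out. In particular, the rate $\frac14$ obtained in \cite[Examples~3 and~4]{mu}, for the four-vertex star and for the triangle with a pendant edge, is optimal.
\end{remark}

\begin{remark}
The results are specific to message-specific randomness and to condition \eqref{eq:db}. If all servers share all the randomness, and database privacy is required only against a user without side information, then the three-vertex path has capacity $\frac12$ \cite[Theorem~2]{mu_full}.
\end{remark}

\section{Proof of Theorem \ref{thm:ach}}\label{sec:ach}
For completeness, we describe the scheme of \cite{mu}, up to a choice of signs. Let $L=1$ and let each $R_\ell$ be uniform on $\mathbb{F}_q$. Orient the edges arbitrarily. Put $s_{n,\ell}=1$ if $n$ is the head of edge $\ell$, and $s_{n,\ell}=-1$ if $n$ is its tail.

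The user draws $\cq=(h_1,\ldots,h_K)$ uniformly from $\mathbb{F}_q^K$. Let $W_k$ be desired and let $j$ be the head of edge $k$. The query to server $n$ is $(c_{n,\ell}:\ell\in\cf_n)$, where $c_{n,\ell}=h_\ell$, except that $c_{j,k}=h_k+1$. With $X_\ell=h_\ell W_\ell+R_\ell$, the answer is
\begin{align}
A_n^{[k]}&=\sum_{\ell\in\cf_n}s_{n,\ell}\,(c_{n,\ell}W_\ell+R_\ell)\label{eq:rule}\\
&=\sum_{\ell\in\cf_n}s_{n,\ell}X_\ell+\mathbf{1}\{n=j\}\,W_k.\label{eq:masked}
\end{align}

\paragraph*{Reliability} Each $X_\ell$ enters two answers, with opposite signs. Therefore, the answers add up to $W_k$.

\paragraph*{User privacy} For every $k$, each query is uniform and independent of the storage, and the rule \eqref{eq:rule} does not involve $k$.

\paragraph*{Database privacy} Fix $\cj\subseteq[K]\setminus\{k\}$ and let $Y=(\cq,\cw\setminus W_{\cj},\cR\setminus R_{\cj})$, which is independent of $W_{\cj}$. Given $(W_{\cj},Y)$, the vector $X_{\cj}=(X_\ell:\ell\in\cj)$ is a fixed shift of $R_{\cj}$, and so is uniform. Thus, $(X_{\cj},Y)$ is independent of $W_{\cj}$. By \eqref{eq:masked}, this pair determines every variable to the right of the semicolon in \eqref{eq:db}, so \eqref{eq:db} holds.

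\paragraph*{Rate} Each answer and each $R_\ell$ is one uniform symbol. The rate is $\frac1N$ and $\rho=1$. \hfill$\square$

\begin{example}
Take a star whose edges all point to the center. The leaf on edge $\ell$ returns $-X_\ell$, and the center returns $X_1+\cdots+X_K+W_k$. To a user who knows the contents of all edges other than $k$, the answers on edge $k$ amount to $-X_k$ and $X_k+W_k$. These are two additive shares of $W_k$. The next section shows that every scheme splits $W_k$ into two shares, though not necessarily additive ones.
\end{example}

\section{Proofs of Theorems \ref{thm:rho} and \ref{thm:cap}}\label{sec:conv}
Fix an SPIR scheme and an edge $k$, and let
\begin{align}
Z=(W_{\overline{k}},R_{\overline{k}},\cq).
\end{align}
A server cannot tell whether $W_k$ is desired. Its answer, taken alone, must therefore hide $W_k$ even when it is.

\begin{lemma}\label{lem:hide}
For every server $n$, we have $I(W_k;A_n^{[k]},Z)=0$.
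\end{lemma}

\begin{proof}
First, let the desired index be some $t\neq k$, which exists since $K\geq2$. By \eqref{eq:db} with $\cj=\{k\}$, the message $W_k$ is independent of
\begin{align*}
(A_{1:N}^{[t]},\,R_{\overline{k}},\,\cw\setminus\{W_k,W_t\},\,\cq).
\end{align*}
This tuple determines $W_t$ by \eqref{eq:rel}, and hence determines $Z$. Thus, $I(W_k;A_n^{[t]},Z)=0$.

It remains to see that this mutual information is the same for all $t\in[K]$. By \eqref{eq:answer}, $A_n^{[t]}=f(Q_n^{[t]},\cw_n,\cR_n)$ almost surely, and by \eqref{eq:user}, one function $f$ serves for all $t$. For a fixed query value $x$, put
\begin{align*}
\phi(x)=I\big(W_k;f(x,\cw_n,\cR_n),W_{\overline{k}},R_{\overline{k}}\big).
\end{align*}
Conditioning on a value of $\cq$ fixes the query, by \eqref{eq:query}, and leaves the distribution of $(\cw,\cR)$ unchanged. Therefore,
\begin{align}
I(W_k;A_n^{[t]},Z)&=I(W_k;A_n^{[t]},W_{\overline{k}},R_{\overline{k}}\,|\,\cq)\notag\\
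&=\mathbb{E}\big[\phi(Q_n^{[t]})\big].
\end{align}
By \eqref{eq:user}, the last expression does not depend on $t$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rho}}
Let $i$ be either end of edge $k$, and let $j$ be the other end. Then,
\begin{align}
L&=H(W_k\,|\,A_j^{[k]},Z)\label{eq:c1}\\
&\leq H(A_i^{[k]}\,|\,Z)\label{eq:c2}\\
&=H(A_i^{[k]}\,|\,W_k,Z)\label{eq:c3}\\
&\leq H(R_k).\label{eq:c4}
\end{align}
Here, \eqref{eq:c1} and \eqref{eq:c3} follow from Lemma~\ref{lem:hide} for servers $j$ and $i$, respectively. For \eqref{eq:c2}, the servers other than $i$ and $j$ store neither $W_k$ nor $R_k$, so their answers are functions of $Z$. By \eqref{eq:rel}, $W_k$ is then a function of $(A_i^{[k]},A_j^{[k]},Z)$, so \eqref{eq:c1} is at most $H(A_i^{[k]}|A_j^{[k]},Z)\leq H(A_i^{[k]}|Z)$. Finally, \eqref{eq:c4} holds because $A_i^{[k]}$ is a function of $(R_k,W_k,Z)$. Hence, $\rho\geq1$. \hfill$\square$

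\subsection{Proof of Theorem \ref{thm:cap}}
Every server $i$ is an end of some edge $k$. For any desired index $t$, user privacy \eqref{eq:user} and \eqref{eq:c1}--\eqref{eq:c2} for that edge give
\begin{align}
H(A_i^{[t]})=H(A_i^{[k]})\geq H(A_i^{[k]}\,|\,Z)\geq L.
\end{align}
Summing over the $N$ servers shows that the rate is at most $\frac1N$. \hfill$\square$

\begin{remark}\label{rem:identity}
The earlier converse uses the identity
\begin{align*}
H(R_\ell\,|\,A_n^{[k]},\cw_n,\cR_n\setminus\{R_\ell\},Q_n^{[k]})=0,\quad \ell\in\cf_n;
\end{align*}
see \cite[(27)]{mu} and \cite[(42)]{mu_long}. This does not follow from \eqref{eq:query}--\eqref{eq:db}. In the scheme of Section~\ref{sec:ach}, append to each $R_\ell$ an independent uniform symbol that is never used. The result is still an SPIR scheme, but the entropy above equals $1$. The proof given here makes no use of the identity, and so confirms the theorems of \cite{mu} for all schemes in the model.
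\end{remark}

\end{document}
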